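\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Forbidden products are exponentially long in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product of two matrices is forbidden in dimension $d$ if no pair of real $d\times d$ matrices makes it the strict maximizer of the normalized spectral radius, isospectral products aside. Vladimirov found a forbidden product of length $8$ in dimension $2$. We prove that a forbidden product in dimension $d$ has length at least $2^{\lfloor (d-1)/2\rfloor}$. More precisely, every primitive binary word of length $n$ is the unique spectrum maximizing product for an open set of pairs of positive matrices of size $2\lfloor\log_2 n\rfloor+3$. The folklore construction needs size $n$. The entries of our matrices are nearly equal, and among pairs with nearly equal entries the logarithmic size is optimal up to a constant factor. We also show that in dimension $8$ and higher every primitive word can be made to beat any finite list of competitors. So in these dimensions no product is dominated by finitely many others.
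\end{abstract}

\maketitle

\section{Joint spectral radius}

Let $A_1=A$ and $A_2=B$ be real $d\times d$ matrices. A word $u=u_1\dots u_n$ in the letters $1,2$ has length $|u|=n$ and encodes the product $P(u)=A_{u_1}\cdots A_{u_n}$. With $\rho$ denoting the spectral radius, the \emph{normalized spectral radius} of a nonempty word is
$$
\nu(u)=\rho(P(u))^{1/|u|}.
$$
By the Berger--Wang theorem \cite{BW}, $\sup_u\nu(u)$ is the \emph{joint spectral radius} of the pair, introduced by Rota and Strang \cite{RS}; see \cite{Jun} for a survey. A word that attains the supremum is a \emph{spectrum maximizing product}, or SMP.

We study the inverse problem. A word is given, and we ask how large the matrices must be for this word to be their only SMP.

\section{Binary words}

A nonempty word is \emph{primitive} if it is not a proper power. Taking powers and cyclic shifts does not change $\nu$. So by a \emph{competitor} of a primitive word $w$ we mean a primitive word that is not a cyclic shift of $w$. We call $w$ the \emph{unique SMP} of a pair if $\nu(w)>\nu(u)$ for all its competitors $u$, of all lengths.

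It is folklore that every primitive word is a unique SMP in some dimension, see \cite[Note 1.6]{Las}. For example, if $|w|=n$, take a basis $e_t$, $t\in\Z/n$, and put $A_ae_t=e_{t-1}$ if $w_t=a$, and $A_ae_t=0$ otherwise. Then $\nu(w)=1$, and every competitor gives a nilpotent product. Here $d=n$.

Two words are \emph{isospectral} in dimension $d$ if their products have equal spectra for all $d\times d$ pairs. For $d=2$ a word may be isospectral to one of its competitors \cite{BL}. The following notion, due to Vladimirov \cite{Vla}, disregards ties of that kind.

\begin{defi}
A primitive word $w$ is \emph{forbidden} in dimension $d$ if for every pair of real $d\times d$ matrices there is a primitive word $u$, not isospectral to $w$, with $\nu(u)\ge\nu(w)$.
\end{defi}

In particular, the unique SMP of a $d\times d$ pair is not forbidden in dimension $d$.

\section{Forbidden words}

Vladimirov \cite{Vla} proved that $11212122$ is forbidden in dimension $2$: it never beats all three of the words $12$, $1122$, $11212212$. His random tests in dimension $3$ found no candidate of length up to $16$. Laskawiec \cite{Las} described the possible SMPs in large regions of the space of real $2\times2$ pairs. For general $d$, the example above shows that a forbidden word is longer than $d$. We know of no better bound in the literature. Our main result gives an exponential one.

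Call a pair \emph{$\eta$-flat} if all entries of both matrices lie in $[1,1+\eta]$.

\begin{thm}\label{T1}
Let $w$ be a primitive word of length $n$, let $d\ge 2\lfloor\log_2n\rfloor+3$, and let $\eta>0$. There is a nonempty open set of $\eta$-flat $d\times d$ pairs whose unique SMP is $w$. Consequently, a word that is forbidden in dimension $d$ has length at least $2^{\lfloor(d-1)/2\rfloor}$.
\end{thm}

Thus $O(\log^2n)$ matrix entries are enough to prescribe all $n$ letters. By openness and scaling, the entries can be taken to be positive integers. For flat pairs the logarithm cannot be improved.

\begin{thm}\label{T2}
There is an absolute constant $\eta_0>0$ with the following property. Let $d\ge2$, and suppose that the sequence $w^\infty=www\dots$ contains $1^{7d}\,x\,1^{7d}$ for every word $x$ of length $2d+1$. If $w$ is an SMP of an $\eta_0$-flat $d\times d$ pair, then all nonempty words are SMPs of this pair.
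\end{thm}

Let $L_\eta(d)$ be the length of the shortest word that is forbidden when only $\eta$-flat $d\times d$ pairs are allowed. Concatenate all the words $1^{7d}x$ with $|x|=2d+1$ and take the primitive root. By Theorem \ref{T2}, whenever the resulting word is an SMP of an $\eta_0$-flat pair, it ties with the word $1$. Hence
$$
2^{\lfloor(d-1)/2\rfloor}\le L_\eta(d)\le(18d+2)\,4^d\qquad(d\ge2,\ 0<\eta\le\eta_0).
$$
The upper bound is for flat pairs only. For unrestricted pairs we prove just the lower bound.

The proof in \cite{Vla} and the tests there compare a word with a finite list. Our last result shows that, from dimension $8$ on, such a comparison cannot exclude any word, however long.

\begin{thm}\label{T3}
Let $d\ge8$, let $w$ be a primitive word, and let $\mathcal C$ be a finite set of its competitors. There is a nonempty open set of real $d\times d$ pairs for which $\nu(w)>\nu(u)$ for all $u\in\mathcal C$.
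\end{thm}

The pairs in Theorem \ref{T3} depend on $\mathcal C$, and we do not claim that $w$ is their SMP.

Theorem \ref{T1} is proved in Sections \ref{Sav}--\ref{Spos}, Theorem \ref{T2} in Sections \ref{Sshort}--\ref{Sflat}, and Theorem \ref{T3} in Section \ref{Slist}.

\section{Spectral radius as an average}\label{Sav}

Let $X$ be the set of infinite sequences $x=x_1x_2\dots$ of the letters $1,2$, and let $\sigma$ be the left shift. The distance between two sequences is $2^{-k}$, where $k$ is the length of their longest common prefix. We write $[u]$ for the set of sequences that begin with $u$.

Let $\cL$ be the Banach algebra of real Lipschitz functions on $X$, with the norm $\|F\|=\sup|F|+\Lip F$. For $F\in\cL$ put
$$
(T_uF)(x)=F(ux),\qquad \av F_u=\frac1{|u|}\sum_{t=0}^{|u|-1}F(\sigma^tu^\infty).
$$
The operators $T_u$ are linear and multiplicative, and
$$
T_{uv}=T_vT_u,\quad \|T_uF\|\le\|F\|\le3\max_{a=1,2}\|T_aF\|,\quad \|F\circ\sigma\|\le2\|F\|.
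$$

For positive matrices, $\log\nu(u)$ is the average of a function that depends smoothly on the pair. This is classical, and the implicit function argument below goes back to Ruelle \cite{Rue}. Let $\one\in\R^d$ be the column of ones and let $\Pi=\one\one^T/d$.

\begin{lem}\label{Lav}
For each $d$, the following holds for all $M_1,M_2$ sufficiently close to $\Pi$. Suppose that $V:X\to\R^d$ is Lipschitz, has positive coordinates, and
\begin{equation}\label{EMV}
\one^TM_a=\one^T,\qquad \one^TV(x)=1,\qquad V(ax)=M_aV(x).
\end{equation}
Let $F=\ell V$ for a row vector $\ell$, and let $\mathcal O$ be an open subset of $\cL$ containing $F$. Then, arbitrarily close to $(M_1,M_2)$, there is a nonempty open set of pairs for each of which there are $\tau>0$ and $\phi\in\mathcal O$ with
$$
\log\nu(u)=\tau\av\phi_u\quad\text{for all nonempty words }u.
$$
\end{lem}

\begin{proof}
For a pair $\mathbf A=(A_1,A_2)$ near $\mathbf M=(M_1,M_2)$, and a Lipschitz map $W$ near $V$ with $\one^TW=1$, define
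$$
\Gamma(\mathbf A,W)(ax)=\frac{A_aW(x)}{\one^TA_aW(x)}.
$$
This is a smooth map, because $\cL$ is a Banach algebra, and $\Gamma(\mathbf M,V)=V$. Its derivative in $W$ at $(\mathbf M,V)$ sends a map $Y$ with $\one^TY=0$ to the map $ax\mapsto M_aY(x)=(M_a-\Pi)Y(x)$. This derivative has norm less than $1$ when the $M_a$ are close to $\Pi$. The implicit function theorem gives a fixed point $W_{\mathbf A}$ of $\Gamma(\mathbf A,\cdot)$, continuous in $\mathbf A$ in the Lipschitz norm, with $W_{\mathbf M}=V$. For $\mathbf A$ near $\mathbf M$, both the matrices and $W_{\mathbf A}$ are positive.

Put $\psi_{\mathbf A}(ax)=\log(\one^TA_aW_{\mathbf A}(x))$. Then $A_aW_{\mathbf A}(x)=e^{\psi_{\mathbf A}(ax)}W_{\mathbf A}(ax)$. So $W_{\mathbf A}(u^\infty)$ is a positive eigenvector of $P(u)$ with eigenvalue $\exp(|u|\av{\psi_{\mathbf A}}_u)$. By Perron's theorem, $\log\nu(u)=\av{\psi_{\mathbf A}}_u$.

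Now take $A_a(\tau)=M_a+(\tau/d)\one\ell M_a$. Then
$$
\psi_{\mathbf A(\tau)}(ax)=\log\bigl(1+\tau\,\ell M_aW_{\mathbf A(\tau)}(x)\bigr),
$$
so $\psi_{\mathbf A(\tau)}/\tau\to F$ in $\cL$ as $\tau\to0$. Fix a small $\tau>0$. Then $\phi=\psi_{\mathbf A}/\tau$ lies in $\mathcal O$ for all $\mathbf A$ near $\mathbf A(\tau)$.
\end{proof}

\section{Reduced problem}

\begin{defi}
Let $U$ be a set of words of equal length, let $p\in U$, and let $\delta>0$. A function $\phi\in\cL$ \emph{selects $p$ from $U$ with accuracy $\delta$} if
$$
\|T_p\phi-1\|<\delta,\qquad\|T_v\phi\|<\delta\ \ (v\in U,\ v\ne p),\qquad \phi<\delta\ \text{ outside }\bigcup_{v\in U}[v].
$$
\end{defi}

Such functions form an open subset of $\cL$. The last condition is one-sided, and our functions may be very negative there. The next lemma is a shadowing estimate of the kind used in ergodic optimization to lock a periodic orbit, compare \cite{YH}.

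\begin{lem}\label{Llock}
Let $w$ be primitive of length $n$, and let $U$ consist of the $n$ factors of $w^\infty$ of length $2n$. If $\phi$ selects some $p$ from $U$ with accuracy $\delta=1/(4n(n+1)^2)$, then $\av\phi_u<\av\phi_w$ for every competitor $u$ of $w$.
\end{lem}

\begin{proof}
Let $x=u^\infty$ and $L=|u|$. Call a position $t\in\Z/L$ \emph{good} if $\sigma^tx$ begins with a word of $U$, and \emph{bad} otherwise. Since $w$ is primitive, a factor of $w^\infty$ of length $n$ determines its position modulo $n$. Hence, if $t,\dots,t+j$ are good, the first $2n+j$ letters of $\sigma^tx$ form a factor of $w^\infty$. As $u$ is a competitor, the number $q$ of bad positions is at least $1$.

Let $p$ occur at $k$ positions of $\Z/L$. Two occurrences at a distance $g\le n$ overlap in at least $n$ letters. This forces $g=n$, and then all positions between them are good. A gap $g>n$ between consecutive occurrences contains at most $g\le(n+1)(g-n)$ bad positions. Summing over the gaps, we get $q\le(n+1)(L-kn)$, which also holds if $k=0$. Thus
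\begin{equation}\label{Ek}
k\le\frac Ln-\frac q{n(n+1)}.
\end{equation}

Let $\psi$ be $\phi$ minus the indicator of $[p]$, and let $m=\av\psi_w$. Then $|m|<\delta$ and $\av\phi_w=1/n+m$. The good positions form at most $q$ maximal runs. Along a run, $x$ follows a shift of $w^\infty$. At distance $j$ from the end of the run, the two sequences agree in $2n+j$ letters, so their values of $\psi$ differ by at most $2^{-j}\delta$. The sum of $\psi-m$ along any segment of the orbit of $w^\infty$ is at most $2(n-1)\delta$, because full periods contribute zero. So the sum of $\psi-m$ over a run is at most $2n\delta$. At a bad position, $\psi-m<2\delta$. Together with \eqref{Ek}, this gives
$$
L\av\phi_u\le k+Lm+2(n+1)\delta q\le L\av\phi_w-\frac q{2n(n+1)}.\qedhere
$$
\end{proof}

It remains to find a selecting function in a small space that is invariant under $T_1$ and $T_2$.

\section{Triangular spaces}

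Fix $\gamma\in(0,1/4)$.

\begin{defi}
A subspace $\cF\subset\cL$ is \emph{triangular} if it has a basis $f_1=1,f_2,\dots,f_k$ and there are numbers $\lambda_2,\dots,\lambda_k\in(0,\gamma)$ such that
$$
T_af_i-\lambda_if_i\in\spn(f_1,\dots,f_{i-1})\qquad(a=1,2;\ 2\le i\le k).
$$
\end{defi}

We use three simple facts. First, every $T_u$ is invertible on a triangular space. Second, if $\cF$ is triangular, $\lambda\in(0,\gamma)$, and $T_af-\lambda f\in\cF$ for $a=1,2$, then $\cF+\R f$ is triangular. Third, treating letters as numbers, the functions
$$
Z_\lambda(x)=\sum_{i\ge0}\lambda^ix_{i+1},\qquad0<\lambda<\gamma,
$$
satisfy $T_aZ_\lambda=a+\lambda Z_\lambda$ and are linearly independent. So a triangular space can be enlarged to a triangular space of any greater dimension.

\section{Inequalities}

The following lemma is the main step. It moves a function behind an arbitrarily long word at the cost of two dimensions. Inverting $T_y$ costs no dimension at all, but it gives no control outside $[y]$. A quadratic term restores the control from one side.

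\begin{lem}\label{Lstep}
Let $\cF$ be triangular, $F\in\cF$, and $\delta>0$. Let $y$ be a word, possibly empty, and let $\{b,\bar b\}=\{1,2\}$. There are a triangular space $\cF'$ with $\dim\cF'\le\dim\cF+2$ and a function $F'\in\cF'$ such that
$$
\|T_{yb}F'-F\|<\delta,\qquad\|T_{y\bar b}F'\|<\delta,\qquad F'<0\ \text{ outside }[y].
$$
\end{lem}

\begin{proof}
Put $g_b=F$ and $g_{\bar b}=0$. For $0<\eps<\gamma$ let $Z=Z_\eps$ and
$$
G(x)=\sum_{i\ge0}\eps^{2i}g_{x_{i+1}}(\sigma^{i+1}x),\qquad H=G-K(Z-1)(Z-2).
$$
The constant $K$ will be chosen below, independently of $\eps$. The norms of $Z$ and $G$ are bounded uniformly in $\eps$, and $T_aG=g_a+\eps^2G$. Since $(a-1)(a-2)=0$, we have
\begin{equation}\label{EH}
T_aH=\eps^2H+g_a-K\eps(2a-3+3\eps)Z+2K\eps^2.
\end{equation}
Hence $\cF'=\cF+\spn(Z,H)$ is triangular. Define $F'=T_y^{-1}H\in\cF'$. By \eqref{EH}, $T_{ya}F'=T_aH\to g_a$ in $\cL$ as $\eps\to0$. This gives the first two inequalities.

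For the third we work in the triangular space $\cF+\spn(Z,Z^2,G)$, which contains $\cF'$. A point outside $[y]$ has the form $y'x$, where $y=y's$, the word $s$ has length $j\ge1$, and $x_1\ne s_1$. Since $T_sT_{y'}F'=H$, we have $F'(y'x)=(T_s^{-1}H)(x)$. Now
$$
T_sZ=c_s+\eps^jZ,\qquad T_sG=g_s+\eps^{2j}G,
$$
where $c_s=s_1+\eps s_2+\dots+\eps^{j-1}s_j$, and $g_s$ is a polynomial in $\eps$ with coefficients in $\cF$. Applying $T_s$ to both sides verifies that
$$
\eps^{2j}\,T_s^{-1}H=\bigl(G-T_s^{-1}g_s\bigr)-K(Z-c_s-\eps^j)(Z-c_s-2\eps^j).
$$
The restriction of $T_s^{-1}$ to $\cF$ does not depend on $\eps$ or $K$. So $|G-T_s^{-1}g_s|\le C$ on $X$, with one constant $C$ for all $\eps$ and all suffixes $s$ of $y$. Choose $K=2C+1$. If $x_1\ne s_1$, the product of the last two brackets at $x$ tends to $(x_1-s_1)^2=1$ as $\eps\to0$, uniformly in $x$. For small $\eps$ it exceeds $1/2$, and then $F'(y'x)<0$.
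\end{proof}

We combine this with a halving argument. Arvind, Mukhopadhyay and Raja \cite{AMR} used the same halving to show that a nonzero noncommutative polynomial with $k$ monomials is not an identity for matrices of size about $\log_2k$.

\begin{lem}\label{Lhalf}
Let $U$ be a set of $k\ge1$ words of equal length, and let $\delta>0$. Some triangular space of dimension at most $2\lfloor\log_2k\rfloor+3$ contains a function that selects a word from $U$ with accuracy $\delta$.
\end{lem}

\begin{proof}
Let $k=1$. If the only word is empty, take the constant $1$. If it is $yb$, apply Lemma \ref{Lstep} to the space of constants and $F=1$.

Let $k\ge2$, and let $y$ be the longest common prefix of the words of $U$. Choose the letter $b$ so that $U'=\{v:ybv\in U\}$ has between $1$ and $k/2$ elements. By induction, some $F$ in a triangular space of dimension at most $2\lfloor\log_2k\rfloor+1$ selects a word $p$ from $U'$ with accuracy $\delta/2$. Let $F'$ be given by Lemma \ref{Lstep}, with $\delta/2$ in place of $\delta$.

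Then $F'$ selects $ybp$ from $U$ with accuracy $\delta$. Indeed, the conditions inside $[yb]$ follow from $\|T_{yb}F'-F\|<\delta/2$, and those inside $[y\bar b]$ follow from $\|T_{y\bar b}F'\|<\delta/2$, since all $T_v$ have norm at most $1$. Outside $[y]$ the function $F'$ is negative.
\end{proof}

\section{Positive matrices}\label{Spos}

We now prove Theorem \ref{T1}. Take $\gamma$ small in terms of $d$ and $\eta$, and let $U$ and $\delta$ be as in Lemma \ref{Llock}. Lemma \ref{Lhalf} gives a function $F$ that selects some $p$ from $U$ with accuracy $\delta$ and lies in a triangular space of dimension at most $d$. Enlarge this space to dimension $d$, with a basis $f_1,\dots,f_d$ as in the definition.

For $V=(f_1,\dots,f_d)^T$ we have $V(ax)=M_aV(x)$, where $M_a$ is lower triangular with diagonal $(1,\lambda_2,\dots,\lambda_d)$. Replace $f_i$ by $t^{i-1}f_i$, with $t>0$ small. This makes the entries below the diagonal, and the functions $f_2,\dots,f_d$, less than $\gamma$ in absolute value.

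Let $S$ be a fixed matrix whose first column is $\one/d$ and whose other columns form a basis of the hyperplane $\one^Tv=0$. Replace $V$ by $SV$ and $M_a$ by $SM_aS^{-1}$. Since $\one^TS=(1,0,\dots,0)$, the relations \eqref{EMV} now hold. Moreover,
$$
M_a=\Pi+O(\gamma),\qquad V(x)=\one/d+O(\gamma),
$$
with constants that depend only on $d$. Also $F=\ell V$ for some row $\ell$.

Apply Lemma \ref{Lav}, with $\mathcal O$ the set of functions that select $p$ from $U$ with accuracy $\delta$. By Lemma \ref{Llock}, we obtain a nonempty open set of pairs near $(M_1,M_2)$ whose unique SMP is $w$. After multiplication by $d(1+\eta/2)$ these pairs are $\eta$-flat.

Finally, $n<2^{\lfloor(d-1)/2\rfloor}$ implies $2\lfloor\log_2n\rfloor+3\le d$. Theorem \ref{T1} is proved.

\section{Short and long products}\label{Sshort}

For Theorem \ref{T2} we need to bound a matrix coefficient on all words by its values on words of length $O(d)$. The proof compares two Euclidean norms in a common orthogonal basis, an idea taken from Bochi \cite{Boc}. We write $Q(y)=Q_{y_1}\cdots Q_{y_m}$, with the identity for the empty word.

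\begin{lem}\label{Lshort}
Let $Q_1,Q_2$ be operators of norm at most $2^{-18}$ on a Euclidean space of dimension at most $d$. Let $r$ be a linear functional, $c$ a vector, and $g(y)=rQ(y)c$. If $|g(y)|\le\Delta$ for $|y|<2d$, then
$$
|g(y)|\le32^d\,4^{-|y|}\Delta\quad\text{for all words }y.
$$
\end{lem}

\begin{proof}
Define $N(v)^2=\sum_y16^{|y|}(rQ(y)v)^2$. The series converges, and $N(Q_av)\le N(v)$. The kernel of $N$ is invariant and is annihilated by $r$. Passing to the quotient, we may assume that $N$ is a second Euclidean norm.

Choose a basis that is orthonormal for $N$ and orthogonal for the original norm $|\cdot|$. Put $h=2^9$, and group the basis vectors $v$ by the value of $\lfloor\log_h|v|\rfloor$. Let these values be $k_1>\dots>k_m$, where $m\le d$. Write $v=v_1+\dots+v_m$ for the corresponding decomposition of a vector, and put $n_j(v)=N(v_1+\dots+v_j)$ and $n_0=0$. Then
$$
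n_j(v)\le h^{-k_j}|v|,\qquad|v_i|\le h^{k_i+1}n_i(v),\qquad k_i-k_j\le j-i\quad(i\ge j).
$$
We estimate the image of $v_1+\dots+v_{j-1}$ in the norm $N$, and the image of the remaining part in the norm $|\cdot|$. This gives
$$
n_j(Q_av)\le n_{j-1}(v)+h^{-k_j-2}\sum_{i\ge j}|v_i|\le n_{j-1}(v)+\frac1h\sum_{i\ge j}h^{j-i}n_i(v).
$$
So the norm $|v|_*=\max_j(2/h)^jn_j(v)$ satisfies $|Q_av|_*\le(4/h)|v|_*$. Also $(2/h)^dN(v)\le|v|_*\le N(v)$. Hence $N(Q(y)v)\le(8/h)^dN(v)$ for $|y|=2d$. Therefore
\begin{align*}
N(c)^2&=\sum_{|y|<2d}16^{|y|}g(y)^2+16^{2d}\sum_{|y|=2d}N(Q(y)c)^2\\
&\le\frac{32^{2d}}{31}\Delta^2+\Bigl(\frac{256}h\Bigr)^{2d}N(c)^2.
\end{align*}
The last term is at most $N(c)^2/4$. Thus $4^{|y|}|g(y)|\le N(c)\le32^d\Delta$.
\end{proof}

\section{Flat pairs}\label{Sflat}

We now prove Theorem \ref{T2}. Take an $\eta$-flat pair with $\eta\le1$ that has $w$ as an SMP, and divide both matrices by $\rho(A)$. They are then within $O(\eta)$ of $\Pi$ in the Euclidean operator norm. All implied constants in this paragraph are absolute. Let $e$ and $e^*$ be the positive right and left Perron vectors of $A$, with $e^*e=1$. In each of them, any two coordinates have ratio at most $1+\eta$, so $E=ee^*=\Pi+O(\eta)$. The matrix $E\Pi+(I-E)(I-\Pi)=I+O(\eta)$ conjugates $\Pi$ to $E$. Hence, if $\eta$ is at most a suitable absolute constant $\eta_0$, there is a basis in which
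$$
E=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}1&0\\0&Q_1\end{pmatrix},\qquad B=\begin{pmatrix}1+\beta&r\\c&Q_2\end{pmatrix},
$$
and $\beta,r,c,Q_1,Q_2$ all have norm at most $2^{-18}$.

Put $g(y)=rQ(y)c$, and let $\Delta\le1$ be the largest of the numbers $|\beta|$ and $|g(y)|$, $|y|<2d$. We will show that $\Delta=0$.

Let $f(x)=e^*P(x)e>0$. This is the upper left entry of $P(x)$ in the new basis. Adding the letter $1$ at either end of $x$ does not change $f(x)$. Adding the letter $2$ multiplies it by at least $1/2$, since $B\ge A/2$ entrywise in the original basis.

Let $k=7d$, and let $p,q$ be any words. Expand the block product for $f(p1^kq)$ as a sum over paths. The paths that stay in the first block during $1^k$ contribute $f(p)f(q)$. Each other path makes an excursion into the second block that covers $1^k$. Hence
$$
f(p1^kq)-f(p)f(q)=\sum_{p=p'2y',\ q=y''2q'}f(p')\,g(y'1^ky'')\,f(q').
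$$
Here $f(p')\le2^{|y'|+1}f(p)$ and $f(q')\le2^{|y''|+1}f(q)$. By Lemma \ref{Lshort},
\begin{equation}\label{Efac}
\left|\frac{f(p1^kq)}{f(p)f(q)}-1\right|\le32^d\Delta\sum_{i,j\ge0}2^{i+j+2}\,4^{-k-i-j}=2^{4-9d}\Delta=:\eps.
\end{equation}
Note that $\eps\le2^{-14}$.

Let $x,x'$ be words of length $2d+1$. By hypothesis, some cyclic shift of a power of $w$ has the form $W=1^kx1^ks$. Put $W'=1^kx'1^ks$ and $R=\rho(P(W))$. As $m\to\infty$, the powers $(P(W)/R)^m$ tend to the Perron projector $vv^*$ of $P(W)$. Since $w$ is an SMP, $\rho(P(W'W^m))\le R^{m+1}$. In the limit this gives $v^*P(W')v\le R$. As $e^*v$ and $v^*e$ are positive,
$$
\lim_{m\to\infty}\frac{f(W^mW'W^m)}{f(W^mWW^m)}=\frac{v^*P(W')v}R\le1.
$$
Apply \eqref{Efac} twice to the numerator and twice to the denominator. The factors $f(W^m)$ and $f(sW^m)$ cancel, and we obtain
$$
\frac{f(x')}{f(x)}\le\Bigl(\frac{1+\eps}{1-\eps}\Bigr)^2\le1+5\eps.
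$$
Either of $x,x'$ may be taken to be $1^{2d+1}$, and shorter words can be padded with ones. Thus
\begin{equation}\label{Ef}
|f(x)-1|\le5\eps\qquad(|x|\le2d+1).
\end{equation}

In particular, $|\beta|=|f(2)-1|\le5\eps$. For a word $y$ of length $m<2d$ we have
$$
g(y)=e^*B(I-E)A_{y_1}(I-E)\cdots A_{y_m}(I-E)Be.
$$
Expanding the $m+1$ brackets gives $2^{m+1}$ terms, half of each sign. Up to sign, each term is a product of at most $2d+1$ values of $f$ covered by \eqref{Ef}. Therefore
$$
\Delta\le2^{2d}\bigl((1+5\eps)^{2d+1}-1\bigr)\le2^{4d+1}\cdot5\eps=160\cdot2^{-5d}\Delta.
$$
Since $d\ge2$, this forces $\Delta=0$. By Lemma \ref{Lshort}, $g$ vanishes identically. So only the path that stays in the first block contributes to $f(x)$, and $f(x)=1$ for all $x$. By positivity, $\rho(P(u))=\lim_m f(u^m)^{1/m}=1$ for every nonempty word $u$. Theorem \ref{T2} is proved.

\section{Finite lists}\label{Slist}

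We now prove Theorem \ref{T3}. Since $\mathcal C$ is finite and the spectral radius is continuous, it is enough to find one pair with $d=8$ and add zero blocks if $d>8$. Five coordinates will compute an average that distinguishes $w$ from the words of $\mathcal C$. The other three will penalize any change of this average, in either direction.

We use a theorem of Gr\"unbaum and Moore \cite[Theorem 4]{GM}, also proved by Pebody \cite{Peb}; see \cite[Section 1.1]{KK}. \emph{Let $D,D'\subset\Z/L$. Suppose that, for every $T\subset\Z/L$ with at most $6$ elements, the number of $t$ with $t+T\subset D$ equals the number of $t$ with $t+T\subset D'$. Then $D'$ is a translate of $D$.}

For parameters $\kappa\in\R^6$ and $\lambda\in(-1,1)^5$, put $\omega_i(a)=1+\kappa_i(a-1)$. Let $Q_a$ be the upper bidiagonal $5\times5$ matrix with diagonal $\lambda_1,\dots,\lambda_5$ and superdiagonal $\omega_2(a),\dots,\omega_5(a)$. Let
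$$
r_a=(\omega_1(a),0,0,0,0),\qquad c_a=(0,0,0,0,\omega_6(a))^T.
$$
Define $q(x)=\sum_{k\ge1}Q(x_1\dots x_{k-1})c_{x_k}$ and $F(ax)=r_aq(x)$. Explicitly,
$$
F(x)=\sum_{1=t_1<\dots<t_6}\ \prod_{i=1}^6\omega_i(x_{t_i})\prod_{i=1}^5\lambda_i^{t_{i+1}-t_i-1}.
$$
The average $\av F_u$ is analytic in $(\kappa,\lambda)$. For $1\le j\le6$, its Taylor coefficient at $\kappa_1\cdots\kappa_j\prod_i\lambda_i^{t_{i+1}-t_i-1}$ is the density of those $t$ for which $u^\infty$ has the letter $2$ at all of $t+t_1,\dots,t+t_j$. By the quoted theorem with $L=|u||w|$, the function
$$
s_u=\av F_u-\av F_w
$$
is not identically zero for any competitor $u$. Fix parameters for which $s_u\ne0$ for all $u\in\mathcal C$. After multiplying $r_1,r_2$, and hence $F$, by a small constant, we have $0<|s_u|<1/2$ on $\mathcal C$.

Next consider
$$
Y(s)=\begin{pmatrix}-1-s&1&0\\-1-s&0&1\\-1-2s&0&0\end{pmatrix}=Y(0)+s\,z\ell,\qquad z=-\begin{pmatrix}1\\1\\2\end{pmatrix},\quad\ell=(1,0,0).
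$$
Its characteristic polynomial is $\mu^3+(1+s)\mu^2+(1+s)\mu+1+2s$. Let $\alpha(s)$ be the largest real part of a root. For $s=0$ the roots are $-1$ and $\pm i$, so $\alpha(0)=0$. For $0<|s|<1/2$ the coefficients are positive and $(1+s)^2>1+2s$, so $\alpha(s)<0$ by the Routh--Hurwitz criterion.

Our $8\times8$ matrices are
$$
A_a(\tau)=\begin{pmatrix}I_3+\tau Y(-\av F_w)&\tau zr_a\\c_a\ell&Q_a\end{pmatrix},\qquad a=1,2.
$$
Put $\Lambda=(I_3\ \ 0)$ and $R(x)=\left(\begin{smallmatrix}I_3\\q(x)\ell\end{smallmatrix}\right)$, so that $\Lambda R(x)=I_3$. Since $q(ax)=c_a+Q_aq(x)$, we have
\begin{gather*}
\Lambda A_a(0)=\Lambda,\qquad A_a(0)R(x)=R(ax),\\
\Lambda A_a'(0)R(x)=Y\bigl(F(ax)-\av F_w\bigr).
\end{gather*}
Let $P_\tau(u)$ denote the products of the pair $A_1(\tau),A_2(\tau)$. The matrix $P_0(u)$ has the semisimple eigenvalue $1$ of multiplicity $3$, with spectral projector $R(u^\infty)\Lambda$. Its other eigenvalues $\lambda_i^{|u|}$ lie in the open unit disc. By the product rule,
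$$
\Lambda\,\frac{dP_\tau(u)}{d\tau}\Big|_{\tau=0}R(u^\infty)=|u|\,Y(s_u).
$$
By first order perturbation theory for a semisimple eigenvalue \cite[Chapter II, Theorem 2.3]{Kato}, the three eigenvalues of $P_\tau(u)$ near $1$ are $1+\tau|u|\mu+o(\tau)$, where $\mu$ runs over the eigenvalues of $Y(s_u)$. Hence
$$
\nu(u)=1+\tau\alpha(s_u)+o(\tau)\qquad(\tau\to0^+).
$$
We have $\alpha(s_w)=0$, while $\alpha(s_u)<0$ for each of the finitely many $u\in\mathcal C$. So $w$ beats all of them for small $\tau>0$. Theorem \ref{T3} is proved.

In the test of \cite{Vla}, a pair with independent Gaussian entries is drawn and the best word up to a given length is recorded. By Theorem \ref{T3}, for $d\ge8$ every primitive word on the list, taken up to cyclic shifts, wins with positive probability, whatever the length bound. For $d=2$ this fails by \cite{Vla}. We do not know whether it holds for $3\le d\le7$.

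\end{document}
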